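# The Dimension-Free Complexity of the KKT System of Semi-Infinite Programming and the Number of Attainers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for semi-infinite programming (SIP) replace the lower level problem by first order conditions at $p$ attainers, and the constraints by one integral constraint. We study how many pointwise evaluations are needed to solve this system, in Fritz John form, to accuracy $\epsilon$ (with $\epsilon^2$ for complementarity and the integral). We assume bounded Lipschitz gradients and a feasible starting point with a bounded gap, but no convexity or concavity. A randomized algorithm solves the system with $p\le16\epsilon^{-2}$ and $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ evaluations, whatever the dimensions. Every randomized algorithm needs $\exp(\Omega(\epsilon^{-2}/\log(1/\epsilon)))$ evaluations. If $p\le c\epsilon^{-2}$ is required, for a small constant $c$, then no dimension-free bound exists, even for problems having a global minimizer with one attainer. The lower bounds allow derivatives of all orders, and use problems whose dimension is polynomial in the bound and in $1/\epsilon$.

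**Key Words:** Semi-infinite programming, KKT system, attainers, aggregated constraint, oracle complexity.

## 1 Introduction

The subject of this paper is the SIP problem

$$\min\{f(x):x\in X\},\qquad X=\{x\in\mathbb R^n: g(x,v)\le0\ \ \forall\, v\in V\},\tag{1.1}$$

where $f$ and $g$ are smooth and $V\subset\mathbb R^m$ is a compact box of volume $|V|>0$. Let $\Pi_V$ be the projection onto $V$, and put

$$\phi(x,v)=v-\Pi_V(v+\nabla_vg(x,v)),\qquad G(x)=\int_V[g(x,v)]_+\,dv .$$

At a local minimizer where the extended Mangasarian-Fromovitz constraint qualification holds, there are multipliers $u_i>0$ and points $v^1,\dots,v^p\in V$, called **attainers**, such that

$$\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i)=0,\quad \phi(x,v^i)=0,\quad g(x,v^i)=0,\quad G(x)\le0.\tag{1.2}$$

Newton-type methods for the equations in (1.2) were developed in [16, 10]. Qi, Ling, Tong and Zhou [15] added the aggregated constraint $G(x)\le 0$, which comes from [18]. The attraction of (1.2) is that it involves no global maximization over $V$. The method of [15] is locally superlinear, but its global theory yields only stationary points of a merit function. It also needs $p$ in advance. Its authors try $p=1,2,\dots$ in turn, and leave the choice of $p$ as an open problem.

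This raises two questions. Can (1.2) be solved approximately without the curse of dimensionality of the lower level problem? And how many attainers must a method carry? We answer both in the worst case, under the assumptions and tolerances of Section 2.

1. With $p\le16\epsilon^{-2}$, an $\epsilon$-solution can be found with $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ evaluations, independently of $n$, $m$ and $V$ (Theorem 3.1).
2. Whatever the value of $p$, $\exp(\Omega(\epsilon^{-2}/\log(1/\epsilon)))$ evaluations are necessary (Theorem 5.1).
3. With $p\le c\epsilon^{-2}$, no bound depending only on $\epsilon$ exists, even if the problem has a global minimizer that solves (1.2) with $p=1$ (Theorem 5.2).

So the logarithm of the dimension-free complexity is $\epsilon^{-2}$, up to logarithmic factors. The number of attainers that a dimension-free method needs is of exact order $\epsilon^{-2}$. In particular, it is not governed by the number of attainers at the solution.

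Recent complexity bounds for nonconvex SIP assume that the lower level problem satisfies a Łojasiewicz-type condition or is concave [12, 13]. Without such assumptions, dimension-independent guarantees are known in minimax optimization for a greedy equilibrium notion that differs from the KKT conditions [9]; see also [11]. Stationary points of minimax problems correspond to $p=1$. For them, exponential query lower bounds in polynomial dimension were proved in [7] for coupled constraints, and in [2] for product constraints at accuracy inversely polynomial in the dimension. These results do not cover several attainers, and item 1 shows that allowing several changes the answer. We know of no earlier result like items 1 and 2, or of an earlier threshold for $p$.

Several of our tools are borrowed. Adding violated indices is the exchange idea of [3]. Our subproblem is that of the Pshenichnyi-Pironneau-Polak method [14], and its analysis follows Wolfe's argument [19]. Sampling of constraints is standard [4]. Hiding a chain of coordinates by a random rotation follows [20, 5], and the halving of distances in our first hard function is in the spirit of [17]. The new ingredients are the recursive use of the method as its own lower level solver, and the functions of Section 4.

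Section 2 fixes the setting. Section 3 gives the algorithm and its analysis. Section 4 constructs two model functions, and Section 5 derives the lower bounds from them. Section 6 lists what remains open.

Norms are Euclidean and logarithms are natural. Inequalities between vectors, and $[\cdot]_+$, are componentwise. The vector of ones is $\mathbf 1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Some Preliminaries

Let $\mathcal P$ be the class of problems (1.1), of all dimensions, that satisfy the following assumptions.

**(A1)** The gradients of $f$ and $g$ have norm at most $1$ and are $1$-Lipschitz.

**(A2)** Points $x^0\in X$ and $v^0\in V$ are given, and $f(x)\ge f(x^0)-1$ whenever $g(x,v^0)\le0$.

The gap condition in (A2) holds, for instance, if $f(x^0)-\inf_{\mathbb R^n}f\le1$. Other constants reduce to these after dividing $f$ and $g$ by a number.

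**Definition 2.1** An *$\epsilon$-solution* consists of $x\in\mathbb R^n$, attainers $v^1,\dots,v^p\in V$, and multipliers $u_0,\dots,u_p\ge0$ with sum $1$, such that

$$\Big\|u_0\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i)\Big\|\le\epsilon,\tag{2.1}$$

$$\|\phi(x,v^i)\|\le\epsilon\quad(i=1,\dots,p),\tag{2.2}$$

$$\sum_{i=1}^pu_i|g(x,v^i)|\le\epsilon^2,\tag{2.3}$$

$$G(x)\le\epsilon^2|V|.\tag{2.4}$$

This is the Fritz John form of (1.2). Suppose that a unit vector $d$ satisfies $\nabla_xg(x,v^i)^Td\le-\mu<0$ for all $i$. Then (2.1) gives $u_0\ge(\mu-\epsilon)/(1+\mu)$, and for $\epsilon<\mu$ division by $u_0$ gives the KKT form. Our hard problems satisfy this condition everywhere with $\mu=1/2$.

An algorithm knows $n,m,V,x^0,v^0$ and $\epsilon$, and may be randomized. It learns $f$ and $g$ through *evaluations* at points $(x,v)$ of its choice, so an integral costs as many evaluations as it has quadrature nodes. All other computation is free. Our algorithm uses values and gradients only. In the lower bounds, an evaluation returns the derivatives of all orders.

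We need two smoothing functions. For a vector $y$ of any dimension, including one, let

$$\omega(y)=\max\{\gamma^Ty-\tfrac12\|\gamma\|^2:\gamma\ge0,\ \|\gamma\|\le1\}.$$

This function is convex and nonnegative, depends only on $[y]_+$, and satisfies

$$\|[y]_+\|-\tfrac12\le\omega(y)\le\|[y]_+\|,\qquad\nabla\omega(y)=\frac{[y]_+}{\max\{1,\|[y]_+\|\}}.$$

Its gradient is $1$-Lipschitz. For real $t$ and $\lambda$, let $\psi(t,\lambda)=-\log(\mathrm e^{-t}+\mathrm e^{-\lambda})$. Then

$$\min\{t,\lambda\}-\log2\le\psi(t,\lambda)<\min\{t,\lambda\},\qquad \partial_t\psi=\frac1{1+\mathrm e^{t-\lambda}},\qquad|\partial_t^2\psi|\le\tfrac14 .$$

Below, $\partial F$ denotes the Clarke subdifferential [6].

**Lemma 2.1** *Let $F$ be finite, with $F+\frac12\|\cdot\|^2$ convex, and let $M(z)=\min_{z'}\{F(z')+2\|z'-z\|^2\}$. Then the minimizer $z'$ is unique, $M$ is differentiable, $\nabla M(z)=4(z-z')\in\partial F(z')$, and $\nabla M$ is $4$-Lipschitz.*

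**Proof.** All but the last claim are standard properties of the Moreau envelope [8]. Let $\Delta z$, $\Delta z'$ and $\Delta\gamma$ be the differences of $z$, $z'$ and $\nabla M$ between two points. Then $\Delta\gamma^T\Delta z'\ge-\|\Delta z'\|^2$. Hence $\|\Delta z\|^2=\|\Delta z'+\Delta\gamma/4\|^2\ge\|\Delta\gamma\|^2/16$. ∎

## 3 A Recursive Exchange-Type Algorithm

An exchange method needs a violated constraint at each trial point. We obtain one by running the same method from the trial point. That run either finds a violated constraint or solves the whole problem. The recursion ends because $f$ decreases with its depth.

**Algorithm 3.1** Given $\epsilon,\beta\in(0,1/2]$, set $K=(16\epsilon^{-2})^{4\epsilon^{-2}+2}$ and $S=\lceil2\epsilon^{-3}\log(K/\beta)\rceil$, and call SEARCH$(x^0)$. The procedure SEARCH$(x)$ either returns an index $v$ with $g(x,v)>0$ to its caller, or stops the whole algorithm.

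**Step 0. (Initialization)** If $g(x,v^0)>0$, return $v^0$. Otherwise set $p=0$, $\alpha_0=0$ and $b_0=\nabla f(x)$.

**Step 1. (Subproblem)** Find a solution $u$ of

$$q_p=\min\Big\{\sum_{i=0}^pu_i\alpha_i+\frac14\Big\|\sum_{i=0}^pu_ib_i\Big\|^2:\ u\ge0,\ \sum_{i=0}^pu_i=1\Big\},\tag{3.1}$$

and set $d=-\frac12\sum_iu_ib_i$.

**Step 2. (Stopping Test)** If $q_p>\epsilon^2/4$, go to Step 3. Otherwise draw $S$ independent uniform points of $V$. If one of them has $g(x,v)>0$, return it. If none has, stop the algorithm with output $(x,u,v^1,\dots,v^p)$.

**Step 3. (Recursive Call)** Let $s=\min\{1,\epsilon/(2\|d\|)\}$, $x'=x+sd$ and $v=$ SEARCH$(x')$.

**Step 4. (Local Ascent)** While $g(x,v)\le0$ and $\|\phi(x',v)\|>\epsilon/2$, replace $v$ by $v-\phi(x',v)$.

**Step 5. (Update)** If $g(x,v)>0$, return $v$. Otherwise set $v^{p+1}=v$, $\alpha_{p+1}=-g(x,v)$ and $b_{p+1}=\nabla_xg(x,v)$. Increase $p$ by one and go to Step 1.

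**Lemma 3.1** *Under (A1), the following hold in every call.*

*(i) In Step 3, $d\neq0$, $\|x'-x\|\le\epsilon/2$ and $f(x')<f(x)-\epsilon^2/4$.*

*(ii) Step 4 makes at most $4/\epsilon+1$ replacements, and every stored index satisfies $g(x',v)>0$ and $\|\phi(x,v)\|\le\epsilon$.*

*(iii) $q_p\le4/(p+16)$.*

**Proof.** Write $q=q_p$. Note that $\alpha_i\ge0$ and $q=\sum_iu_i\alpha_i+\|d\|^2$.

(i) The optimality condition of (3.1) is $\alpha_i-b_i^Td\ge q+\|d\|^2$ for all $i$. Taking $i=0$ gives $d\ne0$ and

$$f(x')\le f(x)-s(q+\|d\|^2)+\tfrac12s^2\|d\|^2\le f(x)-sq.$$

If $s=1$, then $sq>\epsilon^2/4$. If $s<1$, then $sq\ge s\|d\|^2=\epsilon\|d\|/2>\epsilon^2/4$.

(ii) A replacement is a projected gradient step. It raises $g(x',v)$ by at least $\frac12\|\phi(x',v)\|^2>\epsilon^2/8$. While the loop runs, $0<g(x',v)\le g(x,v)+\epsilon/2\le\epsilon/2$, which bounds its length. For a stored index, $\|\phi(x,v)\|\le\|\phi(x',v)\|+\|x-x'\|\le\epsilon$.

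(iii) Let $(\alpha,b)$ be the new pair. Since $0<g(x',v)\le-\alpha+sb^Td+\frac12s^2\|d\|^2$, with $\alpha\ge0$ and $s\le1$, we have $\alpha-b^Td<\frac12\|d\|^2$. Moving weight $r\in[0,1]$ to the new pair gives

$$q_{p+1}\le q+r(\alpha-b^Td-q-\|d\|^2)+\tfrac14r^2\|b+2d\|^2\le q-rq+r^2.$$

The choice $r=q/2$ yields $1/q_{p+1}\ge1/q_p+1/4$. Finally, $q_0\le1/4$. ∎

**Theorem 3.1** *On every problem in $\mathcal P$, Algorithm 3.1 stops after at most*

$$\exp\big(C\epsilon^{-2}\log(1/\epsilon)\big)\log(1/\beta)$$

*evaluations. Its output satisfies $p\le16\epsilon^{-2}$, $f(x)\le f(x^0)$ and (2.1)-(2.3). With probability at least $1-\beta$, it also satisfies (2.4).*

**Proof.** By Lemma 3.1 (iii), Step 3 is reached only if $p+16<16\epsilon^{-2}$. So each call makes at most $16\epsilon^{-2}$ recursive calls and stores at most that many indices.

By Lemma 3.1 (i), a call of depth at least $4\epsilon^{-2}$ has $f(x)<f(x^0)-1$. By (A2), it returns in Step 0. Hence there are at most $K$ calls. Each uses $O(S+\epsilon^{-3})$ evaluations, apart from those of its own recursive calls. This proves the bound.

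The first call cannot return an index, because $x^0\in X$. Therefore the algorithm stops in Step 2 of some call. There $q_p\le\epsilon^2/4$, which gives (2.1) and (2.3). Lemma 3.1 (ii) gives (2.2).

A call that samples has depth less than $4\epsilon^{-2}$. Thus $\|x-x^0\|\le2/\epsilon$, and $g(x,\cdot)\le2/\epsilon$ on $V$. If (2.4) fails at $x$, a uniform index is violated with probability at least $\epsilon^3/2$. All $S$ samples then miss with conditional probability at most $\beta/K$. Each call samples at most once, so a union bound completes the proof. ∎

**Remark.** Suppose that a global maximizer of $g(x',\cdot)$ were available. One could then restart at $x'$ whenever $x'\in X$, and use the maximizer in place of the recursive call otherwise. Lemma 3.1 would give $O(\epsilon^{-4})$ such maximizations. Section 5 shows that without them the exponential cost cannot be avoided in a dimension-free bound.

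## 4 Two Model Functions

We now build a function $H(\xi,\zeta)$ on $\mathbb R^N\times\mathbb R^N$, to be minimized in $\xi$ and maximized in $\zeta$. The two players race along the coordinates $1,\dots,N$, which can be discovered only one at a time. In model A the payoff is roughly the logarithm of the lead of $\zeta$. In model B it records only whether $\zeta$ leads.

Let $N\ge2$ and $\tau=1/(4\sqrt N)$, so that $\|\tau\mathbf 1\|=1/4$. Write $\xi_{\ge i}$ for $\xi$ with its first $i-1$ coordinates set to zero, and let $T_i(\xi)=\|[\xi_{\ge i}]_+\|$, with $T_{N+1}=0$. The two models are as follows.

- **Model A:** $\sigma=0$, $k=100+\log N$, and $\mathcal I$ consists of all integer intervals $I=[i,j]\subset[1,N]$.
- **Model B:** $\sigma=1$, $k=100$, and $\mathcal I$ consists of the intervals with $i=j$.

For an interval $I$, let $e_I$ be its indicator vector divided by $\sqrt{|I|}$. For $I=[i,j]\in\mathcal I$, let $\lambda_I=100+\log|I|\le k$ and

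$$\Phi_I(\xi,\zeta)=\psi(T_j(\zeta)-1,\lambda_I)-\omega\big((\xi+e_I)_{\ge i}\big),\qquad F=\max\Big\{0,\max_{I\in\mathcal I}\Phi_I\Big\}.$$

Since $T_j$ is a maximum of linear forms of norm at most $1$, and $\psi$ increases in its first argument, $F+\frac12\|\cdot\|^2$ is convex. Also, $F$ is $\sqrt2$-Lipschitz and $0\le F\le k$.

Let $M$ be the envelope of $F$ from Lemma 2.1. Let $(\xi',\zeta')$ be the minimizer belonging to $(\xi,\zeta)$, and put $\vartheta=F(\xi',\zeta')$. Call $I$ *active* if $\Phi_I(\xi',\zeta')=\vartheta$. For an active $I$ we have

$$T_j(\zeta')>1,\qquad T_i(\xi'+e_I)\le k+\tfrac12,\tag{4.1}$$

so $\Phi_I$ is continuously differentiable near $(\xi',\zeta')$. Hence

$$-\nabla_\xi M=\sum_I\pi_I\gamma_I\ge0,\qquad\nabla_\zeta M=\sum_I\pi_I\psi_I'\frac{[\zeta'_{\ge j}]_+}{T_j(\zeta')}\ge0.\tag{4.2}$$

Here the sums run over active intervals, $\gamma_I=\nabla\omega((\xi'+e_I)_{\ge i})$ and $\psi'_I=\partial_t\psi(T_j(\zeta')-1,\lambda_I)$. The weights satisfy $\pi_I\ge0$ and $\sum\pi_I\le1$, with equality if $\vartheta>0$. It follows that

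$$\xi'\ge\xi,\quad\zeta'\le\zeta,\quad\|\xi'-\xi\|\le\tfrac14,\quad\|\zeta'-\zeta\|\le\tfrac14,\quad\vartheta\le M\le\vartheta+\tfrac14 .$$

The Lipschitz bound for $F$ also gives $F-\frac14\le M\le F$.

Next we define a map that extracts the last positive coordinates of a vector. Let

$$\nu(\xi)=\|[-\xi-\tau\mathbf 1]_+\|,\qquad A_s(\xi)=1+\nu(\xi)^2+T_s(\xi)^2,$$

$$w_0(\xi)=A_1^{-1/2},\qquad w_s(\xi)=\xi_s(A_sA_{s+1})^{-1/2}\quad(1\le s\le N).$$

**Lemma 4.1** *The map $w=(w_0,\dots,w_N)$ has the following properties.*

*(i) $\|[w]_+\|\le1$, $\|w\|\le2$, $\|w'(\xi)\|\le3$, $\|w'(\xi)\xi\|\le4$, and $w'$ is $10$-Lipschitz.*

*(ii) Suppose that $\nu(\xi)\le1/2$. If $j=0$ or $T_j(\xi)\ge1$, then $\sum_{s\ge j}[w_s]_+^2\ge1/4$.*

**Proof.** For $s\ge1$ we have $[w_s]_+^2=1/A_{s+1}-1/A_s$. So $\sum_{s\ge j}[w_s]_+^2$ equals $1/A_{N+1}-1/A_j$ for $j\ge1$, and $1/A_{N+1}$ for $j=0$. This gives $\|[w]_+\|\le1$. It also gives (ii), since there $A_{N+1}\le5/4$, and $A_j\ge A_{N+1}+1$ if $j\ge1$. Moreover, $\|[-w]_+\|\le(\nu+\frac14)/(1+\nu^2)\le\frac34$, so $\|w\|\le2$.

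The gradient $\nabla A_s$ is $2$-Lipschitz, has norm $2\sqrt{A_s-1}$, and satisfies $0\le\nabla A_s^T\xi\le3A_s$. Write $w_s=\xi_s\mathrm e^{-\kappa_s}$, with $\xi_0:=1$. Then $\kappa_s\ge0$, $\|\nabla\kappa_s\|\le1$, $\nabla\kappa_s$ is $3$-Lipschitz, and $0\le\nabla\kappa_s^T\xi\le3$. Thus $|(w'(\xi)\xi)_s|\le2|w_s|$.

Along a line with unit direction $y$, and with $y_0:=0$, we have $|\dot w_s|\le|y_s|+|w_s|$. Almost everywhere on it, $|\ddot w_s|\le2|y_s|+4|w_s|$. These bounds give the rest of (i). ∎

Let $W=20(w_0,\dots,w_{N-1})$ and $\bar W=20(w_1,\dots,w_N)$. Define

$$E(\xi)=\omega(-\xi-\tau\mathbf 1),\qquad P=\omega(W(\xi)-\zeta-\tau\mathbf 1),\qquad\bar P=\omega(\bar W(\zeta)-\xi-\tau\mathbf 1),$$

$$H(\xi,\zeta)=M+200\big(E(\xi)-E(\zeta)\big)-\omega(P+3-M)+\sigma\,\omega(\bar P+M-50).\tag{4.3}$$

The term with $P$ pushes $\zeta$ one step beyond $\xi$ when $\zeta$ is behind. The term with $\bar P$ pushes $\xi$ towards $\zeta$ when $\xi$ is behind. Lemma 4.1 gives

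$$P\le20+\nu(\zeta),\qquad\bar P\le20+\nu(\xi).\tag{4.4}$$

Put $\alpha=\omega'(P+3-M)$ and $\bar\alpha=\sigma\omega'(\bar P+M-50)$, both in $[0,1]$. Put $a=\nabla\omega(W(\xi)-\zeta-\tau\mathbf 1)$ and $\bar a=\nabla\omega(\bar W(\zeta)-\xi-\tau\mathbf 1)$. Then

$$-\nabla_\xi H=(1+\alpha+\bar\alpha)(-\nabla_\xi M)-200\nabla E(\xi)+\bar\alpha\bar a+\alpha W'(\xi)^Ta,\tag{4.5}$$

$$\nabla_\zeta H=(1+\alpha+\bar\alpha)\nabla_\zeta M-200\nabla E(\zeta)+\alpha a+\bar\alpha\bar W'(\zeta)^T\bar a.\tag{4.6}$$

In each formula the first three terms are nonnegative vectors, so they cannot cancel one another. The last terms have norms at most $60\alpha\|a\|$ and $60\bar\alpha\|\bar a\|$, respectively.

**Proposition 4.1** *In both models, $H$ has the following properties.*

*(i) $\|\nabla H\|\le C$, and $\nabla H$ is $C$-Lipschitz.*

*(ii) $H\le Ck$ if $\|\xi\|\le1$, and $H\ge-C$ if $\|\zeta\|\le1$.*

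*(iii) $-\nabla_\xi H^T\xi\le Ck$ and $\nabla_\zeta H^T\zeta\le Ck$.*

*(iv) Let $1\le t\le N$. On the set where $\xi_s,\zeta_s\in(-\tau,0)$ for all $s\ge t$, $H$ does not depend on the coordinates $\xi_s,\zeta_s$ with $s>t$.*

*(v) $H\le-5/2$ if $\xi\ge(k+1)\mathbf 1$, and $H\ge-5/2$ if $\zeta\ge(k+1)\mathbf 1$.*

**Proof.** Part (i) follows from Lemmas 2.1 and 4.1 and (4.2). Part (ii) follows from $0\le M\le k$ and (4.4).

(iii) By (4.1), $\gamma_I^T\xi\le\gamma_I^T(\xi'+e_I)\le k+\frac12$. Since $T/(1+\mathrm e^{T-1-\lambda_I})\le k+2$ for all $T\ge0$, we also have $\nabla_\zeta M^T\zeta\le k+3$. Next, $-\nabla E(\xi)^T\xi\le0$, $\bar a^T\xi\le\bar a^T\bar W\le40$ and $|a^TW'(\xi)\xi|\le80$. The corresponding terms of (4.6) are bounded in the same way.

(iv) Consider the open set where $\xi_s,\zeta_s<0$ for all $s\ge t$. On it, the $\Phi_I$ with $j\ge t$ are negative, and the others do not depend on the coordinates $s\ge t$. So $F$ agrees there with a function $F^t$ of the earlier coordinates.

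Take $(\xi,\zeta)$ in this set. The minimizer in the envelope of $F^t$ leaves the coordinates $s\ge t$ unchanged, so it lies in the same set. It is therefore a local minimizer of the strongly convex problem that defines $M$, and hence the global one. Thus $M$ does not depend on the coordinates $s\ge t$.

On the set in (iv), neither do $E$, the $A_s$, or the $w_s$ with $s<t$. Moreover, $w_s<0$ for $s\ge t$. Hence the components $s>t$ of $W(\xi)-\zeta-\tau\mathbf 1$ and of $\bar W(\zeta)-\xi-\tau\mathbf 1$ are negative, and do not affect $P$ or $\bar P$.

(v) If $\xi\ge(k+1)\mathbf 1$, then $F=M=E(\xi)=\bar P=0$, so $H\le-\omega(3)=-5/2$. If $\zeta\ge(k+1)\mathbf 1$, then $E(\zeta)=P=0$, so $H\ge M-\omega(3-M)\ge-5/2$. ∎

The next result is the core of the lower bounds. It limits how well several attainers can cancel before the end of the chain is reached.

**Proposition 4.2** *Let $\xi_N\le0$. Let $\zeta^1,\dots,\zeta^p\in\mathbb R^N$, and weights $u_l\ge0$ with sum $1$, satisfy*

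$$\Big\|\sum_lu_l\nabla_\xi H(\xi,\zeta^l)\Big\|\le\delta,\qquad\|\nabla_\zeta H(\xi,\zeta^l)\|\le\delta\quad(l=1,\dots,p).\tag{4.7}$$

*(i) In model A, let $\theta\in\mathbb R$ and $\eta=\sum_lu_l|H(\xi,\zeta^l)-\theta|$. Then $\delta^2(\log k+\min\{k,\eta\})\ge c$.*

*(ii) In model B, $\delta^2p\ge c$.*

**Proof.** We may assume that $\delta$ is below a small absolute constant. We omit the index $l$ when a single attainer is considered.

*Step 1: the unsigned terms are controlled.* We have $\|\nabla E\|=\min\{1,\nu\}$. So (4.5)-(4.7) give $200\min\{1,\nu\}\le61$ at $\xi$ and at each $\zeta^l$. Thus $\nu\le1/2$ at all these points, and $P,\bar P\le21$ by (4.4).

Consequently $\alpha>0$ implies $M<24$, while $\bar\alpha>0$ implies $M>29$. Hence $\alpha\bar\alpha=0$, and (4.6) gives

$$\alpha\|a\|\le\delta,\qquad\|\nabla_\zeta M\|\le\delta+60\bar\alpha\|\bar a\|.\tag{4.8}$$

Let $\Gamma^l=-\nabla_\xi M+\bar\alpha\bar a\ge0$, evaluated at $(\xi,\zeta^l)$. By (4.5), (4.7) and (4.8),

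$$\Big\|\sum_lu_l\Gamma^l\Big\|\le61\delta.\tag{4.9}$$

*Step 2: every attainer leads.* Let $i_*$ be the least index with $T_{i_*}(\xi)<1$. Since $\xi_N\le0$, we have $i_*\le N$ and $[w_N(\xi)]_+=0$. Lemma 4.1 (ii), with $j=i_*-1$, gives $T_{i_*}(W(\xi))\ge10$.

Suppose that $M\le2$. Then $\alpha=1$, so (4.8) gives $\|[W(\xi)-\zeta-\tau\mathbf 1]_+\|<1$. Therefore $T_{i_*}(\zeta)>8$. The interval $\{i_*\}$ now gives $F(\xi,\zeta)\ge7-\log2-2$, so $M>4$, a contradiction. Hence $M>2$, $\vartheta>0$ and $\sum\pi_I=1$.

*Step 3: three types of active intervals.* For every interval $I=[i,j]$ with $i\ge i_*$,

$$\omega\big((\xi'+e_I)_{\ge i}\big)\le T_i(\xi'+e_I)<9/4.\tag{4.10}$$

An active interval $I=[i,j]$ is of one of the following types.

**(a)** $i<i_*$. Define a vector $d\ge0$, depending only on $\xi$, by $d_s=[\xi_s]_+/\sqrt{1+T_s(\xi)^2}$ if $T_s(\xi)\le k+1$, and $d_s=0$ otherwise. Comparing the sum $\|d\|^2$ with $\int_0^{(k+1)^2}dt/(1+t)$ gives $\|d\|^2\le3\log k$.

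Put $T=T_i(\xi)$. Then $1\le T\le k+1$ by (4.1), and $\gamma_I\ge[\xi_{\ge i}]_+/(T+\frac54)$. Hence

$$\gamma_I^Td\ge\frac{T^2}{(T+\frac54)\sqrt{1+T^2}}\ge\frac14.\tag{4.11}$$

**(b)** $i\ge i_*$ and $T_j(\zeta')\le\lambda_I+5$. Then $\psi'_I\ge1/(1+\mathrm e^4)$, and (4.10) gives $\vartheta+1\le T_j(\zeta')\le\vartheta+8$.

Let $j_*$ be the least index with $T_{j_*}(\zeta')\le\vartheta+8$. The vector $[\zeta'_{\ge j_*}]_+/(\vartheta+8)$ is nonnegative and has norm at most $1$. Its inner product with $[\zeta'_{\ge j}]_+/T_j(\zeta')$ is $T_j(\zeta')/(\vartheta+8)\ge1/8$. By (4.2), the total weight of the intervals of this type is at most $C\|\nabla_\zeta M\|$.

**(c)** $i\ge i_*$ and $T_j(\zeta')>\lambda_I+5$. Then (4.10) gives $\lambda_I-3\le\vartheta\le\lambda_I$.

*Step 4: model B.* We show that $\|\Gamma^l\|\ge c$ for every $l$.

Suppose first that some active interval $\{j\}$ has type (c). Then $M\ge97$, so $\bar\alpha=1$. Since $T_j(\zeta)\ge T_j(\zeta')>1$, Lemma 4.1 (ii) gives $T_j(\bar W(\zeta))\ge10$. Since $T_j(\xi)<1$, we get $\|\bar a\|=1$, and so $\|\Gamma^l\|\ge1$.

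Otherwise type (a) or type (b) has total weight at least $1/2$. In the first case, (4.11) gives $\|\Gamma^l\|\ge1/(8\|d\|)\ge c$, because $k=100$. In the second case $\|\nabla_\zeta M\|\ge c$, and (4.8) gives $\|\Gamma^l\|\ge\bar\alpha\|\bar a\|\ge c$.

The vectors $\Gamma^l$ are nonnegative. Therefore

$$\Big\|\sum_lu_l\Gamma^l\Big\|^2\ge\sum_lu_l^2\|\Gamma^l\|^2\ge\frac cp .$$

Together with (4.9), this proves (ii).

*Step 5: model A.* Here $\bar\alpha=0$. By (4.8), type (b) has total weight at most $1/2$.

Let $I=[i,j]$ have type (c), and put $I'=[i_*,j]$. If $|I'|>\mathrm e^4|I|$, then (4.10) gives

$$\Phi_{I'}(\xi',\zeta')\ge\lambda_I+4-\log2-\tfrac94>\lambda_I\ge\vartheta,$$

which is impossible. Hence $|I'|\le\mathrm e^4|I|$.

For an integer $r$, let $J_r=\{s: i_*\le s\le N,\ s-i_*+1\le\mathrm e^{r-93}\}$, with $e_{J_r}=0$ if this set is empty. It depends only on $\xi$ and $r$. For $r=\lceil\vartheta\rceil$ we have $r-1\le\lambda_I\le r+3$. So $I\subset J_r$ and $|J_r|\le\mathrm e^8|I|$, which give $e_{J_r}\ge\mathrm e^{-4}e_I$. Using (4.10) and $\|[-\xi]_+\|\le3/4$, we obtain

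$$\gamma_I^Te_{J_r}\ge\mathrm e^{-4}\cdot\tfrac49\,(\xi+e_I)^Te_I\ge\mathrm e^{-4}/9 .$$

Combining this with (4.11) gives

$$(\Gamma^l)^T(d+e_{J_{r_l}})\ge c,\qquad r_l=\lceil\vartheta_l\rceil.\tag{4.12}$$

By Step 1, $|H(\xi,\zeta^l)-\vartheta_l|\le C$. By Markov's inequality, the indices $l$ with $|H(\xi,\zeta^l)-\theta|\le2\eta$ have total weight at least $1/2$. Their integers $r_l$ take at most $C(1+\min\{k,\eta\})$ distinct values.

Let $y$ be $d$ plus the componentwise maximum of the corresponding vectors $e_{J_r}$. Then $\|y\|^2\le C(\log k+\min\{k,\eta\})$. Since all $\Gamma^l$ are nonnegative, (4.9) and (4.12) give

$$c\le\sum_lu_l(\Gamma^l)^Ty\le61\delta\|y\|.$$

This proves (i). ∎

## 5 Lower Complexity Bounds

We turn either model into a random SIP problem. Fix $N$, and let $\epsilon>0$ be such that $\epsilon\sqrt k$ is below a small absolute constant. Set

$$R=\max\{k\epsilon^{-2},(k+2)\sqrt N\},\qquad D=N+\lceil C_1R^2N\log N\rceil,$$

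where $C_1$ is a large absolute constant.

Let $\tilde H$ be the convolution of $H$ with a smooth probability density supported in the ball of radius $\min\{\tau/4,\epsilon\}$ about the origin. Then $|\tilde H-H|\le C$ and $\|\nabla\tilde H-\nabla H\|\le C\epsilon$.

Let $U$ be a uniformly random $D\times N$ matrix with orthonormal columns $U_1,\dots,U_N$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $y,z\in\mathbb R^D$, put

$$\rho(y)=\chi(\|y\|/R)\,y,\qquad\Xi(y)=U^T\rho(y)-\tfrac\tau2\mathbf 1,$$

$$h(y,z)=\tilde H(\Xi(y),\Xi(z))+Q(y)-Q(z),\qquad Q(y)=q(\|y\|-R).$$

The first term of $h$ has gradient norm at most an absolute constant $\Lambda$. We take for $q$ a fixed smooth convex function that vanishes on $(-\infty,0]$ and has slope $\Lambda+1$ on $[1,\infty)$.

By Proposition 4.1 (i) and (ii), there is an absolute constant $C_0\ge1$ such that

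$$\|\nabla h\|\le C_0/2,\quad\|\nabla^2h\|\le C_0,\quad h(0,\cdot)\le C_0k/2,\quad h(\cdot,0)\ge-C_0k/2.$$

Write $x=(y/\sqrt k,\theta)\in\mathbb R^{D+1}$ and $v=z/\sqrt k\in\mathbb R^D$, and define

$$f(x)=\frac\theta2,\qquad g(x,v)=\frac{h(y,z)}{C_0k}-\frac\theta2,\qquad V=\Big[-\frac{3R}{\sqrt k},\frac{3R}{\sqrt k}\Big]^D.\tag{5.1}$$

With $x^0=(0,1)$ and $v^0=0$, this is a $C^\infty$ problem in $\mathcal P$.

**Proposition 5.1** *Problem (5.1) has the following properties.*

*(i) It has a global minimizer that solves (1.2) with $p=1$.*

*(ii) If an algorithm makes fewer than $N$ evaluations, then its output satisfies $\Xi(y)_N<0$ with probability at least $3/4$.*

*(iii) Suppose that (2.1) and (2.2) hold. Then $p\ge1$, and (4.7) holds for $\xi=\Xi(y)$, $\zeta^l=\Xi(z^l)$, the weights $\bar u_l=u_l/\sum_{i\ge1}u_i$, and $\delta=C\sqrt k\,\epsilon$. Moreover,*

$$\sum_l\bar u_l\big|H(\xi,\zeta^l)-C_0k\theta/2\big|\le C+Ck\sum_lu_l|g(x,v^l)|.$$

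**Proof.** (i) Let $y^*=z^*=(k+2)U\mathbf 1$, which has norm at most $R$. Proposition 4.1 (v) gives $h(y^*,z)\le-5/2\le h(y,z^*)$ for all $y$ and $z$. So $(y^*,z^*)$ is a saddle point of $h$. Together with $\theta=-5/(C_0k)$ it gives a global minimizer, with one attainer and multiplier $1$.

(ii) Let $h_t$ be $h$ with the columns $U_s$, $s>t$, replaced by zero. Suppose that

$$|U_s^T\rho(y)|<\tau/4\quad\text{and}\quad|U_s^T\rho(z)|<\tau/4\qquad\text{for all }s\ge t.\tag{5.2}$$

Then $h=h_t$ near $(y,z)$, by Proposition 4.1 (iv) and the choice of the convolution kernel.

Fix the random seed of the algorithm. We may assume that it makes exactly $N-1$ queries, and we regard its output as an $N$-th query, with $z=0$. Simulate the algorithm by answering the $t$-th query from $h_t$. The $t$-th simulated query then depends only on $U_1,\dots,U_{t-1}$.

Given these columns, each $U_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $D-N$. A uniform unit vector in dimension $D'$ has inner product at least $r$ with a fixed unit vector with probability at most $\exp(-D'r^2/2)$ [1]. Since $\|\rho\|\le3R$, the probability that (5.2) fails at some simulated query is at most

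$$4N^2\exp\Big(-\frac{(D-N)\tau^2}{288R^2}\Big)\le\frac14 .$$

Outside this event, induction on $t$ shows that the simulated run is the real run. Then (5.2) with $t=N$ gives $\Xi(y)_N<0$.

(iii) The last component of (2.1) gives $\sum_{i\ge1}u_i\ge\frac12-\epsilon\ge\frac14$. The other components give

$$\Big\|\sum_l\bar u_l\nabla_yh(y,z^l)\Big\|\le4C_0\sqrt k\,\epsilon<1.\tag{5.3}$$

If $\|y\|\ge R+1$, then $y^T\nabla_yh\ge\|y\|$ for every $z$, which contradicts (5.3). So $\|y\|<R+1$.

For an attainer, put $\gamma=\nabla_zh/C_0$ and $\bar\phi=\sqrt k\,\phi(x,v)$. Then $z-\bar\phi$ is the projection of $z+\gamma$ onto $[-3R,3R]^D$. This box contains $0$, so $(\gamma+\bar\phi)^T(z-\bar\phi)\ge0$. If $\|z\|\ge R+1$, then $\gamma^Tz\le-\|z\|/C_0$, and hence

$$0\le-\|z\|/C_0+\|\bar\phi\|(\|z\|+1).$$

This forces $\|\bar\phi\|\ge1/(2C_0)$, which contradicts (2.2). So $\|z\|<R+1$. The projection is then inactive, and $\|\nabla_zh\|\le C_0\sqrt k\,\epsilon$.

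Near all these points $\rho$ is the identity. Thus $\nabla_zh=U\nabla_\zeta\tilde H-\mu z$, with $0\le\mu\le C/R$. Proposition 4.1 (i) and (iii) give $\nabla_\zeta\tilde H^TU^Tz\le Ck$. Therefore

$$\|\nabla_zh\|^2\ge\|\nabla_\zeta\tilde H\|^2-Ck/R\ge\|\nabla_\zeta\tilde H\|^2-C\epsilon^2 .$$

The same computation applies to the average in (5.3). This proves (4.7).

Finally, $Q\le C$ at these points, so $|h-H|\le C$ there. The last claim now follows from (5.1). ∎

**Theorem 5.1** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Suppose that an algorithm satisfies (2.1)-(2.3), with any number of attainers, with probability at least $1/2$ on every $C^\infty$ problem in $\mathcal P$. Then its worst-case number of evaluations is at least*

$$\exp\big(c\,\epsilon^{-2}/\log(1/\epsilon)\big).$$

*If the right side of (2.3) is relaxed to $\epsilon$, the number is at least $\exp(c\,\epsilon^{-3/2})$. If (2.3) is dropped, it is at least $\exp(c/\epsilon)$.*

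**Proof.** Let $\eta\in\{\epsilon^2,\epsilon,\infty\}$ be the tolerance in (2.3), and use model A. Suppose that the algorithm makes fewer than $N$ evaluations. By Proposition 5.1 (ii), with positive probability it succeeds with $\Xi(y)_N<0$. Propositions 5.1 (iii) and 4.2 (i) then give

$$k\epsilon^2\big(\log k+k\min\{1,\eta\}\big)\ge c_2\tag{5.4}$$

for an absolute constant $c_2>0$.

In the three cases, let $k_0$ be $c_1\epsilon^{-2}/\log(1/\epsilon)$, $c_1\epsilon^{-3/2}$ and $c_1/\epsilon$, respectively, where $c_1=\min\{1,c_2/4\}$. Take $N=\lfloor\mathrm e^{k_0-100}\rfloor$, so that $k\le k_0$. For small $\epsilon$ we have $N\ge2$, the number $\epsilon\sqrt k$ is as small as required, and the left side of (5.4) is at most $3c_1$. This is a contradiction, so at least $N$ evaluations are needed. ∎

**Theorem 5.2** *There are absolute constants $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and every $N\ge2$, there is a family of $C^\infty$ problems in $\mathcal P$ with the following properties.*

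*(i) The dimensions are bounded by a polynomial in $N$ and $1/\epsilon$.*

*(ii) Every member has a global minimizer that solves (1.2) with $p=1$.*

*(iii) For every algorithm that makes fewer than $N$ evaluations, there is a member on which it satisfies (2.1) and (2.2) with $p\le c\epsilon^{-2}$ with probability at most $1/4$.*

**Proof.** Use (5.1) with model B, where $k=100$ for every $N$. Part (i) follows from the choice of $D$, and part (ii) is Proposition 5.1 (i).

By Propositions 5.1 (iii) and 4.2 (ii), conditions (2.1) and (2.2) together with $\Xi(y)_N<0$ imply $p>c\epsilon^{-2}$, for a suitable $c$. By Proposition 5.1 (ii), the probability of success, averaged over $U$, is therefore at most $1/4$. Hence it is at most $1/4$ for some $U$. ∎

## 6 Final Remarks

On the class $\mathcal P$, the system of [15] can be solved approximately at a cost independent of the dimensions. This requires a number of attainers of order $\epsilon^{-2}$, and the cost is exponential in $\epsilon^{-2}$, up to logarithmic factors in the exponent. The lower bounds do not use (2.4), and Theorem 5.2 does not use (2.3) either. They therefore apply as well to the equations in (1.2) without the aggregated constraint.

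These are worst-case results, and Algorithm 3.1 is not proposed for practical use. Condition (2.4) bounds the mean violation; when $m$ is large, it does not make the maximum violation small.

Two questions remain. The exponents in Theorems 3.1 and 5.1 differ by a factor of order $\log^2(1/\epsilon)$, and we do not know the exact order. Also, the problems in Theorem 5.1 have exponentially large dimension. That theorem does not decide whether a number of evaluations polynomial in $n$, $m$ and $1/\epsilon$ can suffice when $p$ is free.
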